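# When Every Alternative Can Win: Average-Case Analysis of Iterative Scoring Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** In iterative voting, agents start from truthful ballots and take turns playing best responses. Kavner and Xia showed that under plurality this process improves expected welfare under impartial culture, even with a worst-case scheduler. We study all other integer positional scoring rules, for any fixed number $m\ge3$ of alternatives.

For every rule other than plurality and veto we prove a chaos theorem, in which the scheduler chooses the mover and her best response. Suppose some agent can manipulate, the third alternative trails by at least a constant, and every ranking occurs at least a constant multiple of that deficit times. Then every alternative is elected in some reachable equilibrium. For strictly positive i.i.d. preferences with tied front-runners, this conclusion holds in almost all manipulable elections when there are at least three front-runners. When there are two, a linear program decides whether it holds, unless its value is zero.

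For veto with direct replies and $m\ge4$, the reachable winners of almost all manipulable impartial-culture elections form the proportional veto core. We compute the limiting expected welfare loss under impartial culture for all these rules. It is positive, except for veto with three alternatives, where it is zero.

## 1 Introduction

Suppose a department ranks job candidates by Borda count and displays a running tally. Two candidates are nearly level. A supporter of one moves the other to the bottom of her ballot, someone from the opposite camp retaliates, and each revision hands points to candidates whom neither of them favors. Under plurality, such a quarrel stays among the candidates who were nearly tied at the start. Under Borda it can spread. We determine how far.

Iterative voting [10] models this process as a sequence of myopic best responses. Brânzei et al. [1] measured its cost by comparing the truthful winner with the worst reachable equilibrium winner. For Borda they constructed profiles where the truthful scores of these two alternatives differ by a factor $\Omega(n)$, with $n$ agents.

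Kavner and Xia asked whether bad profiles are typical. For plurality they found that the worst-case welfare loss is linear in $n$, while the expected loss under impartial culture (IC) is negative [3]. They then studied general i.i.d. preferences over three alternatives [4]. Both papers rely on two facts about plurality: only initially tied alternatives can win, and a two-way tie goes to the majority's choice. The extension to other dynamics was left open in [3]. It requires a description of the reachable equilibria of processes that can cycle [7, 13].

### 1.1 Our Contribution

We give such a description for large, close elections. Throughout, $m$ is fixed, scoring vectors are integral, and ties are broken lexicographically. Plurality and veto use the customary direct replies. For other rules, the scheduler may select any best response.

**Theorem (Informal).** *Draw a large election from IC and condition on the truthful profile not being an equilibrium. With probability tending to one, the reachable equilibrium winners are:*

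- *the proportional veto core, under veto with $m\ge4$;*
- *all $m$ alternatives, under any rule other than plurality and veto.*

*In both cases the expected welfare loss converges to an explicit positive constant.*

The second statement comes from a deterministic result, Theorem 1, which applies well beyond IC. The elected alternative may start $\Theta(n)$ points behind, and for $m\ge4$ it may be ranked last by all but a constant number of agents. The theorem has three further consequences.

1. The $\Omega(n)$ bound of [1] extends to every rule other than plurality and veto when $m\ge4$.
2. For these rules, almost every manipulable IC election admits an infinite best-response sequence. Non-convergence was previously shown by examples [7, 13].
3. For general strictly positive distributions, we obtain a criterion for whether a race between two front-runners stays between them or can end anywhere (Theorem 3).

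The proof shows that a bounded group of agents can act as a catalyst. By passing the lead among three alternatives, they enable any bounded, suitably balanced change in the other agents' ballots, and the group is restored afterwards. Repeating this rewrites the ballots of the whole electorate.

### 1.2 Related Work

Iterative plurality and veto converge under direct replies, and other scoring rules need not converge [7, 9, 10, 13]. Reachability of a given plurality equilibrium is NP-complete [12]. The closest works to ours are [1], which treats worst-case profiles, and [3, 4], which treat random profiles under plurality using Xia's tie probabilities [15]. Synchronous updating, a different model, is studied in [5, 14].

The proportional veto core is due to Moulin [11], and Ianovski and Kondratev [2] determined it under IC. Theorem 1 is analogous to McKelvey's chaos theorem [8], in which an agenda setter steers a sequence of majority votes. One idea in our proof is familiar from vector addition systems [6]: when all counters are large, nonnegativity constraints can be ignored.

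Section 2 gives the model. Section 3 states the results and proves Theorem 1 from three lemmas, which are established in Appendix A. Appendix B treats veto, and Appendix C treats random profiles.

## 2 Preliminaries

**Basic setting.** There are $n$ agents and a set $\mathcal A=[m]$ of $m\ge3$ alternatives. A profile $P$ gives each agent a strict ranking. A scoring vector $s_1\ge\dots\ge s_m$ is integral and nonconstant. We normalize it so that $s_m=0$ and $\gcd(s_1,\dots,s_m)=1$. Put
$$D=s_1,\qquad \delta=\min_i(s_i-s_{i+1}),\qquad L=D-\delta,\qquad p=s_1-s_{m-1},\qquad q=s_2 .$$
Plurality is the case $q=0$, and veto is the case $p=0$. Constants may depend on $s$, and hence on $m$.

A *ballot* $v\in\mathbb Z^{\mathcal A}$ is a rearrangement of $s$. Let $\mathcal B$ be the set of ballots, and let $v_R$ be the truthful ballot of ranking $R$. An agent with ranking $R$ and ballot $v$ has *type* $(R,v)$. A *state* assigns a ballot $v_j$ to each agent $j$. As in [9], we build tie-breaking into the scores:
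$$S_c=\sum_j v_j(c)-\frac{c}{m+1}.$$
The difference of two alternatives' scores is never an integer, and the highest score wins. The *lead*, *depth* and *spread* of a state are the distances from the highest score to the second, third and lowest scores.

**Iterative voting.** A *best response* (BR) is a change of one agent's ballot that changes the winner to her favorite among the alternatives she can elect. Under plurality she must vote for the new winner, and under veto she must veto the old winner. These are the *direct replies* of [9]. A state with no BR is an *equilibrium*. We write $\mathrm{EW}(P)$ for the set of winners of equilibria reachable from the truthful state. The profile is *manipulable* if its truthful state is not an equilibrium.

One move changes a score difference by at most $2D$. A truthful agent who prefers $x$ to $y$ can increase $S_x-S_y$ by at most $L$, and some ranking attains this. So a manipulable profile has lead less than $L$. The converse holds if the depth exceeds $2D$ and every ranking occurs.

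**Rank-based utility.** Fix $u_1\ge\dots\ge u_m$ with $u_1>u_m$. An agent receives $u_i$ from her $i$th choice, and $\mathrm{SW}(c)$ is the total utility of $c$.

### 2.1 Dynamic Price of Anarchy

**Definition 1 [1, 3].** If $f(P)$ is the truthful winner, the *adversarial loss* is
$$\mathrm{SW}(f(P))-\min_{c\in \mathrm{EW}(P)}\mathrm{SW}(c).$$
We set it to zero if $\mathrm{EW}(P)$ is empty. Its expectation, when rankings are i.i.d. from $\pi$, is $\mathrm{EADPoA}(\pi^n)$.

A distribution $\pi$ is *strictly positive* if every ranking has positive probability. Its *front-runners* are the alternatives with the highest expected points. IC is the uniform distribution.

## 3 Characterization of the Reachable Winners

**Theorem 1.** *Let $s$ be neither plurality nor veto. There is a constant $C$ with the following property. Consider a state with lead less than $L$ and depth $\Gamma\ge C$ in which, for every ranking, at least $C\Gamma$ agents with that ranking vote truthfully. Then for every $z\in\mathcal A$, some sequence of $O(n)$ BRs ends in an equilibrium electing $z$. There is also an infinite BR sequence.*

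**Corollary 1.** *For such a rule with $m\ge4$, and for infinitely many $n$, some equilibrium winner is ranked last by all but $O(1)$ agents. Its truthful score is smaller than the truthful winner's by a factor $\Omega(n)$.*

*Proof.* Fix distinct $a,b,z$. Take $N$ copies of each ranking with $z$ last, $k$ copies of each ranking whose top two are $a$ and $b$, and $K$ copies of every ranking. The lead is less than $1$. The depth is $\Theta(k)$, independently of $N\ge1$ and $K$. Choose constants $k$ and then $K$ so that Theorem 1 applies, and let $N$ grow. ∎

Direct replies under veto are more constrained.

**Theorem 2.** *Consider veto.*

*(a) For every profile, each member of $\mathrm{EW}(P)$ is ranked last by at most $n/m$ agents.*

*(b) For $m\ge4$ there is a constant $C$ with the following property. Suppose $P$ is manipulable, has depth at least $C$ and spread $\Delta$, and contains each ranking at least $C\Delta$ times. Then $\mathrm{EW}(P)$ contains every alternative ranked last by at most $n/m-C$ agents.*

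In particular, the $\Omega(m)$ ratio of veto scores reported in [1] cannot occur when only direct replies are allowed.

If $\pi$ has exactly two front-runners $a,b$, the initial depth is linear in $n$. We then need to know whether their race can draw in a third alternative.

**Definition 2.** Put $e(v)=v(a)-v(b)$. Let $\mathcal G$ be the set of numbers in $(-L,L)$ congruent to $S_a-S_b$ modulo $1$. A *race move* is a tuple $(\gamma,R,v,w)$ such that $\gamma$ and $\gamma'=\gamma+e(w)-e(v)$ lie in $\mathcal G$ and have opposite signs, and $R$ prefers whichever of $a,b$ leads when $S_a-S_b=\gamma'$.

A *plan* is a nonnegative weighting $\omega$ of race moves satisfying two conditions.

1. At each element of $\mathcal G$, the entering and leaving weights agree.
2. The following vector, indexed by types, is nonnegative:
$$X_\omega=\sum_R\pi_R\mathbf 1_{(R,v_R)}+\sum \omega(\gamma,R,v,w)\big(\mathbf 1_{(R,w)}-\mathbf 1_{(R,v)}\big).$$

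Let $\lambda(\pi)$ be the maximum of $\sum X_\omega(R,v)\,(v(c)-v(a))$ over plans $\omega$ and alternatives $c\notin\{a,b\}$.

Each race move shifts $e(v)$ by at least $1$ in the mover's preferred direction. Hence a plan has total weight at most $2D$, and the maximum exists. It is computed by linear programs whose size does not depend on $n$.

**Theorem 3.** *Let $s$ be neither plurality nor veto, and let $\pi$ be strictly positive with set of front-runners $F$. The profile is manipulable with probability $e^{-\Omega(n)}$ if $|F|=1$, and $\Theta(n^{-1/2})$ otherwise.*

*(a) If $|F|=2$ and $\lambda(\pi)<0$, then $\mathrm{EW}(P)\subseteq F$ with probability $1-e^{-\Omega(n)}$.*

*(b) If $|F|\ge3$, or if $|F|=2$ and $\lambda(\pi)>0$, then*
$$\Pr\big(\mathrm{EW}(P)=\mathcal A\mid P\text{ is manipulable}\big)=1-O(n^{-1/2}).$$
*If in addition some front-runner does not minimize expected utility, then $\mathrm{EADPoA}(\pi^n)=+\Theta(\sqrt n)$.*

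**Example.** For Borda with $m\ge4$, case (b) holds whenever $F=\{a,b\}$ and $\pi$ is invariant under swapping $a$ and $b$, however far ahead they are. To see this, let $Q$ be the rankings with $a,b$ in the two extreme places. Some $c\notin F$ averages at least $(m-1)/2$ points on $Q$. Pair each ranking outside $Q$ with its image under the swap, and move the pair to the ballots $(a,c,\dots,b)$ and $(b,c,\dots,a)$. Starting from a lead below $1$, these two moves restore the gap, so they define a plan. In it, $a$ averages $(m-1)/2$ points and $c$ averages more.

For IC we obtain the exact limit. Let $\sigma_s^2=\sum_i(s_i-\bar s)^2/(m-1)$, and define $\sigma_u$ likewise. Let $(G_c,Y_c)_{c\in\mathcal A}$ be independent standard bivariate normal pairs, whose correlation is that of the vectors $s$ and $u$. Let $\phi_0$ be the density of $G_1-G_2$ at zero. For a possibly random set $W\subseteq\mathcal A$, define
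$$\kappa(W)=m(m-1)L\phi_0\frac{\sigma_u}{\sigma_s}\;\mathbb E\Big[\big(Y_1-\min_{c\in W}Y_c\big)\mathbf 1\{G_1>\max_{c\ge3}G_c\}\;\Big|\;G_1=G_2\Big].$$

**Theorem 4.** *Under IC, the following hold as $n\to\infty$.*

*(a) If $s$ is neither plurality nor veto, then $\mathrm{EADPoA}\to\kappa(\mathcal A)>0$.*

*(b) For veto with $m\ge4$, conditional on manipulability, $\mathrm{EW}(P)$ is the proportional veto core with probability $1-O(n^{-1/2})$. Moreover, $\mathrm{EADPoA}\to\kappa(\{c:G_c>\bar G\})>0$, where $\bar G$ is the mean of the $G_c$.*

*(c) For veto with $m=3$, $\mathrm{EADPoA}\to0$.*

For plurality with $u_2>u_m$, the EADPoA under IC is $-\Omega(1)$ [3, Theorem 2]. For such utilities, plurality is therefore the only integer scoring rule with a nonvanishing expected gain under IC and worst-case scheduling.

### 3.1 A Simple Case

We first treat Borda elections in which all scores are close. Here no unusual ballots are needed. Call a BR *plain* if the mover puts the new winner first, the old winner last, and the rest in her sincere order.

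**Proposition 1.** *For Borda with $m\ge4$ there is a constant $C$ with the following property. Suppose $P$ is manipulable, has depth at least $C$ and spread $\Delta$, and contains each ranking at least $C\Delta$ times. Then every alternative $z$ wins in some equilibrium reachable by plain BRs.*

*Proof.* Let the lead be $g<m-2$. One plain move shifts the top two scores by $\lceil g\rceil$ relative to each other, giving a lead below $1$. Let $y$ be the new winner, unless that is $z$, in which case let $y$ be the old winner. Every agent who prefers $y$ to $z$ still places $y$ above $z$. No later move lowers $y$ on a ballot, except the final one.

We use two adjacent swaps, each made by a new truthful agent while $w$ is winning.

- An agent ranking $(t,x,\dots,w)$ transfers a point from $t$ to $x$. She cannot elect $t$, so this is a BR if $x$ then wins.
- An agent ranking $(x,\dots,w,t)$ transfers a point from $w$ to $t$. This is a BR if $x$ then wins.

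Say that $x$ is the *rival* of $y$ if they are the top two and differ by less than $1$. Alternating the first swap in favor of $x$ and $y$, with any fixed third alternative $t$, leaves all others as far behind as we wish.

We can then make any other alternative $c$ the rival. Fix $t\notin\{x,y,c\}$. When $x$ wins, transfer a point from $x$ to $c$. When $y$ wins, transfer a point from $t$ to $x$. Stop when $y$ wins and $c$ is within $1$ of it, and transfer a point from $t$ to $c$.

First obtain a rival other than $z$, and leave the others behind using $t=z$. This produces an agent who ranks $(z,y,\dots)$ and votes $(y,z,\dots)$. Next make $z$ the rival, and leave the others more than $4D$ behind with $y$ winning. That agent now puts $z$ first and $y$ last, so $z$ leads $y$ by more than $m-1$. Agents who prefer $y$ can recover at most $m-2$, and no third alternative is within reach. This is an equilibrium, and we used $O(\Delta)$ agents. ∎

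Using Proposition 1 in place of Theorem 1, the proof of Theorem 4(a) applies to Borda with $m\ge4$ even when only plain BRs are allowed.

### 3.2 Proof of Theorem 1

Assume $p,q\ge1$. An *arena* is a set $T$ of three alternatives. In the *$T$-game*, ballots and scores are unchanged, but the highest scorer in $T$ wins. A *position* is the vector $(S_c)_{c\in T}$ up to a common additive constant. Its lead and depth are measured within $T$.

The *margin* of $T$ is its average score minus the highest score outside $T$, and is infinite if $m=3$. When the margin exceeds $2D$, the $T$-game and the actual game have the same BRs. A move changes the margin by at most $2D$. An *internal* move, which only permutes points within $T$, leaves it unchanged.

A *walk* is a sequence of BRs in the $T$-game, each specified by a ranking and a ballot change, with an unlimited supply of agents of every type. Its *effect* is the net change in the number of agents of each type. It is *closed* if it returns to its initial position. It is *sincere* if it can be carried out by agents who all begin with truthful ballots.

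A position is a *$(y,x)$-duel* if $y$ wins, $x$ trails by less than $1$, and the depth exceeds $4D$. Duels have the following property.

> **(∗)** In a $(y,x)$-duel, any increase of $v(x)-v(y)$ by an agent who prefers $x$ to $y$ is a BR. An equal decrease by an agent who prefers $y$ to $x$ is then a BR, which re-elects $y$ and restores $S_y-S_x$.

Indeed, the third alternative cannot be elected at either move.

**Lemma 1 (Navigation).** *There is a constant $C_0$ with the following property. From any position with lead below $1$ and depth $\Gamma$, and for any distinct $x,y\in T$, a sincere walk reaches a $(y,x)$-duel of depth at most $C_0$. It has at most $C_0(1+\Gamma)$ moves, of which at most $C_0$ are not internal.*

**Lemma 2 (Stock).** *For every $K$, from any duel of depth at most $C_0$, a sincere walk of length $O(K)$ produces $K$ agents of every non-truthful type and ends in a duel of depth at most $C_0$.*

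Let $\Lambda$ be the lattice of integer vectors $h$, indexed by types, such that $\sum_v h(R,v)=0$ for each $R$ and $\sum h(R,v)\,v$ is constant on $T$. These are the changes that preserve both the profile and the position.

**Lemma 3 (Catalysis).** *At any duel, every $h\in2D\Lambda$ is the effect of a nonempty closed walk.*

*Proof of Theorem 1.* We first fix constants that work for all arenas. Choose $\rho$ so that every point in the real span of $\Lambda$ is within sup-distance $\rho$ of $2D\Lambda$. There are finitely many duels of depth at most $C_0$. For each of them, and each $h\in2D\Lambda$ with $\|h\|_\infty\le2\rho+1$, fix a walk from Lemma 3. Let $\ell$ bound the lengths of these walks.

Let $M_0$ bound the change in margin when every type count changes by at most $\rho$. Put
$$M=M_0+2D(\ell+C_0+2).$$
We will choose $K$ large, and then $C$ large in terms of $K$. All $O(1)$ terms below are independent of $K$, $C$ and $n$.

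*Step 1: Prepare the stock.* Let $T$ be the top three alternatives. Its margin is at least $(2\Gamma-L)/3$. Reduce the lead below $1$ by Lemma 4 of Appendix A, and then apply Lemmas 1 and 2. This takes $O(\Gamma+K)$ moves, of which $O(K)$ are not internal.

For large $C$, the margin stays at least $M$, enough truthful agents are available, and $K$ of each ranking remain unused. We reach a vector $X$ of type counts with all entries at least $K$. Its position is an $(a,b)$-duel of depth at most $C_0$. Repeating the closed walk with effect $0$ gives an infinite BR sequence.

*Step 2: Choose a target.* Fix $y\in\{a,b\}\setminus\{z\}$. An *attacker* prefers $z$ to $y$ but has $v(y)-v(z)=D$. A *defender* prefers $y$ to $z$ but has $v(z)-v(y)=D$. The *surplus* is the number of attackers minus the number of defenders.

There is a distribution $\mu$ on ballots that gives all alternatives equal expected points and never has $v(z)-v(y)=D$. If $s$ takes at least three values, take the uniform distribution on the cyclic shifts of an order in which $z$ immediately precedes $y$. Otherwise $s$ is $k$-approval with $2\le k\le m-2$. Then approve both $y$ and $z$ with probability $k/m$, approve neither otherwise, and fill the remaining places uniformly.

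Let $n_R$ be the number of agents with ranking $R$. Start from the real vector with entries
$$K+(n_R-K|\mathcal B|)\,\mu(v).$$
It gives all alternatives equal points and has nonnegative surplus. We make two adjustments.

- Differences of ballots span the sum-zero subspace of $\mathbb R^{\mathcal A}$. So a change of size $O(1)$, preserving every $n_R$, gives the position of $X$ and puts each alternative outside $T$ exactly $M$ below the average of $T$.
- Choose $R^+$ preferring $z$ to $y$ and $R^-$ preferring $y$ to $z$. Choose ballots with $v^1(y)-v^1(z)=D$ and $v^0(y)-v^0(z)=\delta$. Move mass $K/2$ from $(R^+,v^0)$ to $(R^+,v^1)$, and the same mass from $(R^-,v^1)$ to $(R^-,v^0)$. This preserves the scores and raises the surplus by $K/2$.

The resulting vector $X^*$ has all entries, and its surplus, at least $K/2-O(1)$.

*Step 3: Move to the target.* The difference $X^*-X$ lies in the real span of $\Lambda$. Divide the segment from $X$ to $X^*$ into $O(n)$ pieces of sup-length at most $1$. Round the endpoints, within distance $\rho$, to points
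$$X_0=X,\ X_1,\ \dots,\ X_N\in X+2D\Lambda .$$
The margin is a concave function of the type counts, so it is at least $M-M_0$ at each $X_i$. For large $K$, every entry of $X_i$ is at least $\ell$. The fixed walk with effect $X_{i+1}-X_i$ therefore never runs out of agents and keeps the margin above $2D$. It is a BR sequence in the actual game, so we reach $X_N$.

*Step 4: Reach an equilibrium.* At $X_N$ all score differences are $O(1)$. If $z\in T$, apply Lemma 1 to reach a $(y,z)$-duel.

If $z\notin T$, first perform $k$ of the outward rounds defined in Appendix A.2. These are sincere and internal to $T$. They add $kp$ to $S_a$ and $S_b$ and raise no other score. The arena $\{a,b,z\}$ then has margin at least $2kp/3-O(1)$, which exceeds $2D(C_0+2)$ for some $k=O(1)$. Apply Lemma 1 in that arena.

In either case, after $O(1)$ moves, $y$ leads $z$ by some $g<1$ and leads all others by more than $4D$. For large $K$, the required truthful agents exist and the surplus is still positive.

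Now let attackers and defenders alternate, each swapping $y$ and $z$ on her ballot. These moves are BRs. Each pair restores the scores and removes one attacker and one defender. When no defenders remain, let one more attacker move.

Then $z$ leads $y$ by $2D-g>2D-1$, and no other alternative can be elected in one move. An agent who prefers $y$ would have to shift the difference by the full $2D$, so she would be a defender. The state is therefore an equilibrium. ∎

## 4 Discussion and Future Directions

The expected gain from iterative plurality under IC does not extend to any other integer scoring rule. For rules other than plurality and veto, a near-tie in a sufficiently close and diverse electorate gives the scheduler full control of the outcome. Direct veto retains one guarantee on every profile: an alternative ranked last by more than a $1/m$ fraction of agents cannot win in equilibrium.

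Several questions remain. Theorem 3 does not cover $\lambda(\pi)=0$, and it does not determine the welfare loss when $\lambda(\pi)<0$. Our constants depend on $m$, and the hypotheses require every ranking to occur. Finally, our results concern worst-case scheduling. They do not give the distribution of the winner under a random scheduler, or show that such a process terminates.

## Appendix A: Control Lemmas

### A.1 Adjusting the gap

**Lemma 4.** *In the actual game or a $T$-game, let $x,y$ be the top two, with lead below $L$ and depth above $4DL$. Fewer than $2L$ BRs by truthful agents can set $S_x-S_y$ to any value in $(-L,L)$ with the same fractional part.*

*Proof.* No third alternative can be elected during these moves. Let $E=\{s_i-s_j:i<j\}$, whose minimum is $\delta$ and maximum is $D$. For $d<d'$ in $E$, a suitable truthful supporter of the trailing contender can raise its advantage on her ballot from $d$ to $d'$. If the step $d'-d$ exceeds the lead $g$, this is a BR, and the other contender now leads by $d'-d-g$.

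Fix $d\in E$, and put $\alpha=d-\delta$ and $\beta=D-d$, so that $\alpha+\beta=L$. If $g<\beta$, use the steps $\beta$ and then $L$. If $g>\beta$, use $L$ and then $\alpha$. Either way the original winner returns, with lead $g+\alpha \bmod L$.

Since $m\ge3$, each $s_i-s_{i+1}$ is a difference of two elements of $E$. Hence the numbers $d-\delta$ have greatest common divisor $1$ and generate $\mathbb Z/L\mathbb Z$. At most $L-1$ pairs of moves reach any desired lead. One preliminary step of size $L$ changes the leader if necessary. ∎

### A.2 Proof of Lemma 1

For any labeling $T=\{x,y,t\}$, we use three internal moves.

- **Raise$(x,t)$.** While $y$ wins, a truthful agent with $t$ first, $x$ in place $m-1$ and $y$ last swaps $t$ and $x$. This transfers $p$ points from $t$ to $x$. She cannot increase $S_t-S_y$, so the move is a BR if $x$ then wins.
- **Undo$(x,t)$.** An agent who performed Raise$(x,t)$ reverts it. She ranks $t$ first, so this is a BR if $t$ becomes the winner.
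- **Lower$(x,t)$.** While $x$ wins, a truthful agent with $y$ first, $x$ second and $t$ last swaps $x$ and $t$. This transfers $q$ points from $x$ to $t$, and is a BR if $y$ then wins.

Suppose $x$ wins. If $S_x-S_y<p$, an *outward round* consists of Raise$(y,t)$ and Raise$(x,t)$. It is always valid, and adds $(p,p,-2p)$ to $(S_x,S_y,S_t)$. If $S_x-S_y<q$, an *inward round* consists of Lower$(x,t)$ and Lower$(y,t)$, and adds $(-q,-q,2q)$. A succession of inward rounds is valid provided $x$ wins at its end.

If $x$ wins and $S_x-S_y<p$, we can *settle on* $\{x,y\}$. This means performing a fixed positive number of outward rounds, enough to make the depth exceed $4DL+4D$, and then applying Lemma 4. In $O(1)$ moves we obtain a duel between $x$ and $y$ with either one leading.

Call a position *compact* if its depth is less than $p$.

*Step 1: From a duel to a compact position.* Let $t$ be the third alternative. Perform one outward round, so that agents are available for both Undo$(x,t)$ and Undo$(y,t)$. Put $r=\min(p,q)$. We maintain
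$$S_x>S_y>S_t,\qquad S_x-S_y<r,$$
exchanging the names $x,y$ as needed.

While $S_t+r<S_y$, transfer $r$ points from $x$ to $t$. If $r=q$, use Lower$(x,t)$. If $r=p<q$, use Raise$(y,t)$, then $q-1$ outward rounds, and then $p$ inward rounds. The net change is $(-p,0,p)$. The inward rounds are valid because $y$ leads $x$ by less than $p<q$ and wins at the end.

After the transfer, $y$ leads $x$ by less than $r$. If $t$ has passed $x$, the position is compact and we stop. Otherwise the invariant holds again.

Each transfer raises $S_t$ and preserves the total on $T$. So after a number of transfers linear in the depth, either the position is compact or $S_t+r>S_y$. In the latter case, if it is not compact, then $S_x-S_t>p$, and we perform Undo$(x,t)$. Since
$$S_t<S_x-p<S_y<S_t+p,$$
this elects $t$ and gives a compact position.

*Step 2: Reach a prescribed pair.* Relabel so that the desired pair is $\{y,t\}$ and $x$ is the remaining alternative. Settle on the current top two and apply Step 1. From a compact position we can settle on either pair containing its winner. So we are done as soon as we reach a compact position whose winner is not $x$.

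Otherwise settle on $\{x,y\}$ and apply Step 1, then settle on $\{x,t\}$ and apply Step 1 again. These two settlings leave unused agents who can perform Undo$(x,t)$ and Undo$(x,y)$.

Suppose $x$ still wins, and say $t$ is last, the other case being symmetric. Then Undo$(x,t)$ elects $t$, by compactness, and leaves $y$ less than $p$ behind. Settle on $\{y,t\}$.

Only the first use of Step 1 takes more than $O(1)$ moves. The moves that are not internal come from a bounded number of uses of Lemma 4. The walk ends $O(1)$ moves after a compact position, so its final depth is bounded. ∎

### A.3 Proof of Lemma 2

For a ranking $R$, define a directed graph $\mathcal H_R$ on $\mathcal B$. It has an edge $v\to w$ if $w(x)-w(y)>v(x)-v(y)$ for some $x,y\in T$ with $x\succ_R y$.

**Lemma 5.** *The graph $\mathcal H_R$ is strongly connected.*

*Proof.* Let $x\succ_Ry\succ_Rt$. Give each ballot the coordinates $(v(x)-v(y),\,v(y)-v(t))$. Increasing either coordinate gives an edge. There are ballots $v_1,v_2,v_3,v_4$ with coordinates
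$$(D,-q),\qquad(-p,D),\qquad(-D,p),\qquad(q,-D).$$
They have edges $v_1\leftrightarrow v_2$, $v_1\to v_3$ and $v_2\to v_4$.

The coordinates of any ballot sum to a number in $[-D,D]$. They cannot both be $D$, so the ballot has an edge to $v_1$ or $v_2$. They cannot both be $-D$, so it has an edge from $v_3$ or $v_4$. ∎

To produce a type $(R,v^*)$, choose a path from $v_R$ to $v^*$ in $\mathcal H_R$. Permutations $\tau$ of $T$ act on rankings and ballots by relabeling. Take six truthful agents, one with each ranking $\tau R$. We move each of them along the corresponding relabeled path.

Suppose the next edge $v\to w$ is witnessed by $x\succ_Ry$. Pair agent $\tau$ with agent $\tau\circ(x\,y)$. They have opposite preferences between $\tau x$ and $\tau y$, and their moves change $S_{\tau x}-S_{\tau y}$ by opposite amounts. Use Lemma 1, with other truthful agents, to reach a $(\tau y,\tau x)$-duel. By (∗), both agents can then move, leaving a position with lead below $1$ and bounded depth. Do this for all three pairs and for each edge of the path.

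This produces one agent of type $(R,v^*)$ in $O(1)$ moves. Repeat $K$ times for each type with new agents, and finish with Lemma 1. ∎

### A.4 Proof of Lemma 3

Any ballot change that changes the winner of the $T$-game can be used in a walk, by assigning it to an agent who ranks the new winner first. In particular, every walk has a *reverse*, which undoes its ballot changes in the opposite order, possibly with different rankings.

The *ballot effect* of a walk is its effect summed over rankings. Let $\Lambda_0\subseteq\Lambda$ consist of the vectors whose sum over rankings is zero for each ballot. Let $o$ be the given $(a,b)$-duel, and put $e(v)=v(a)-v(b)$.

*Step 1: Every element of $\Lambda_0$ is the effect of a nonempty closed walk at $o$.* Write
$$[R,R';v,w]=\mathbf 1_{(R,w)}-\mathbf 1_{(R,v)}+\mathbf 1_{(R',v)}-\mathbf 1_{(R',w)}.$$
Every integer matrix with zero row and column sums is a sum of such vectors, so this holds for every element of $\Lambda_0$.

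Call this vector an *exchange* if, for some $x,y\in T$, we have $x\succ_Ry$, $y\succ_{R'}x$ and $w(x)-w(y)>v(x)-v(y)$. By (∗), an exchange is the effect of a closed two-move walk at any $(y,x)$-duel.

We claim that every $[R,R';v,w]$ is a sum of exchanges. Let $\bar R$ be the reverse of ranking $R$. Summing along a path in $\mathcal H_R$ proves the claim for $[R,\bar R;v,w]$, for all $v,w$.

Next suppose $e(w)>e(v)$. Choose $Q\in\{R,\bar R\}$ preferring $a$ to $b$, and $Q'\in\{R',\bar R'\}$ preferring $b$ to $a$. Then
$$[R,R';v,w]=[R,Q;v,w]+[Q,Q';v,w]+[Q',R';v,w].$$
The middle term is an exchange, and each outer term is zero or already covered. The case $e(w)<e(v)$ is symmetric. If $e(w)=e(v)$, pass through a ballot with a different value of $e$. This proves the claim.

By Lemma 1 and reversal, some nonempty closed walk at $o$ visits a duel for each of the six ordered pairs and has zero ballot effect. Its effect $h_0$ lies in $\Lambda_0$. Given $h\in\Lambda_0$, write $h-h_0$ as a sum of exchanges and insert each at a suitable duel. The resulting walk has effect $h$.

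*Step 2: Change the ballot counts.* Fix ballots $v^\pm$ with $e(v^\pm)=\pm D$. For a ballot $v$, put $\alpha_v=D+e(v)$ and $\beta_v=D-e(v)$. Suppose the third alternative is far behind and $\gamma=S_a-S_b\in(0,2D)$.

- If $\gamma<\alpha_v$, make the changes $v\to v^-$ and $v^-\to v^+$. The net result replaces $v$ by $v^+$ and adds $\beta_v$ to $\gamma$.
- If $\gamma>\alpha_v$, make the changes $v^+\to v^-$ and $v\to v^+$. The net result replaces $v$ by $v^-$ and subtracts $\alpha_v$ from $\gamma$.

Each move changes the winner, and each pair replaces $\gamma$ by $\gamma-\alpha_v\bmod 2D$. After $2D$ pairs, $\gamma$ returns to its initial value, so exactly $\alpha_v$ pairs were of the first kind. This gives a walk $W_v$ that restores $\gamma$ and has ballot effect
$$\alpha_v\mathbf 1_{v^+}+\beta_v\mathbf 1_{v^-}-2D\,\mathbf 1_v .$$

Let $h\in\Lambda$, and put $\eta_v=\sum_Rh(R,v)$. Then $\sum\eta_v=\sum\eta_ve(v)=0$, and hence $\sum\eta_v\alpha_v=\sum\eta_v\beta_v=0$.

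From $o$, perform enough outward rounds that the third alternative cannot win during the following moves. For each $v$, run $W_v$ exactly $-\eta_v$ times if $\eta_v<0$, and run its reverse $\eta_v$ times otherwise. The total ballot effect is $2D\eta$, which preserves the position. Then reverse the outward rounds.

We obtain a closed walk at $o$ whose effect differs from $2Dh$ by an element of $\Lambda_0$. Step 1 supplies the correction. ∎

## Appendix B: Proof of Theorem 2

A direct reply transfers one point from the winner to the alternative that the mover previously vetoed.

**Part (a).** Let $S_{(1)}>S_{(2)}$ be the two highest scores, and put $\theta=\max(S_{(1)}-1,S_{(2)})$. After a move, the alternative that gained has score at most $\theta+1$, and all others have score at most $\theta$. So $\theta$ never increases.

An alternative that has just received a veto has score $S_{(1)}-1>\theta-1$, with both quantities taken before the move. Its score cannot fall until it receives another. Therefore, in an equilibrium with winner $z$, every alternative $x$ that received a veto during the process satisfies $S_x>\theta-1\ge S_z-2$.

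Suppose an agent who ranks $z$ last vetoes some $x\ne z$. Then $x$ received a veto during the process, so moving her veto to $z$ would put $x$ above $z$. This would be an improvement. Hence all agents who rank $z$ last veto $z$. The winner has at most $n/m$ vetoes, which proves (a).

**Part (b).** The lead is below $L=1$. We maintain the following invariant, which holds initially.

> **(I)** Every agent who vetoes some $x\ne z$ prefers $z$ to $x$.

If (I) holds and $z$ has lead above $1$, the state is an equilibrium. Indeed, an agent vetoing $x\ne z$ can elect only $x$ or $z$, and an agent vetoing $z$ cannot change the winner.

Let $w$ be the winner and $x$ the runner-up, less than $1$ behind. Let $d\ne z$ trail $w$ by more than $3$. A *feed from $d$* uses a new truthful agent who ranks $d$ last, prefers $x$ to $w$, and prefers $z$ to $w$ if $w\ne z$. She moves her veto to $w$. This elects $x$, preserves (I), and leaves the lead below $1$.

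The *pack* consists of the winner and the alternatives less than $1$ behind it. A feed moves the winner behind the other members of the pack and removes nobody from it. Each feed lowers the highest score by less than $1$, and any $m$ consecutive feeds lower it by at least $1$.

We first arrange that the pack contains $z$ and two others, with $2m$ further feeds possible.

- Suppose $z$ is not among the top two. Its score exceeds the average by at least $C-1$. Feed from the currently lowest alternative until $z$ joins the pack. For large $C$, the lowest alternative differs from $z$ and trails by more than $3$ throughout, and for $2m$ further feeds.
- Suppose $z$ is among the top two. Feed from the third alternative $c$ until it trails by at most $3$. These feeds preserve the total of the top three scores, so the winner stays at least $(2C-1)/3$ above the fourth alternative. For large $C$, we can then feed $5m$ times from the fourth. Within $3m$ of these feeds, $c$ joins the pack.

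Continue until $z$ wins, and let $x$ be the runner-up. For the next feed, use an agent who ranks $x$ first and $z$ second. She now vetoes $z$, and at least two alternatives are above $z$, with $x$ the highest.

Continue feeding until $z$ is the runner-up. The winner $y$ at that time differs from $x$, so the same agent prefers $z$ to $y$. She moves her veto from $z$ to $y$. This preserves (I) and gives $z$ a lead above $1$. We used $O(\Delta)$ agents, so the hypothesis supplies enough of them. ∎

## Appendix C: Random Profiles

### C.1 A local limit estimate

Let $H$ be the histogram of rankings. Put $Z_n=(H-n\pi)/\sqrt n$, and let $Z$ be its Gaussian limit. For two front-runners $a,b$, put $\psi(H)=\sum_RH_R(v_R(a)-v_R(b))$. The following is a standard consequence of the multinomial local limit theorem.

**Lemma 6.** *Let $\varphi$ have at most linear growth and be continuous at almost every point of $\{\psi=0\}$ in the sum-zero space. For each fixed integer $j$,*
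$$\sqrt n\;\mathbb E[\varphi(Z_n);\,\psi(H)=j]\ \longrightarrow\ f_\psi(0)\,\mathbb E[\varphi(Z)\mid\psi(Z)=0],$$
*where $f_\psi$ is the density of $\psi(Z)$. If $\psi'$ is an integer linear form that is linearly independent of $\psi$ and the coordinate sum, then, uniformly in $j,j'$,*
$$\mathbb E\big[1+|Z_n|;\ \psi(H)=j,\ \psi'(H)=j'\big]=O(1/n).$$

*Proof.* Put $d=m!$ and $\zeta=(x-n\pi)/\sqrt n$. By Stirling's formula, $n^{(d-1)/2}\Pr(H=x)$ is asymptotic to a constant multiple of $\exp(-\frac12\sum\zeta_R^2/\pi_R)$, uniformly for bounded $\zeta$.

It is also $O(e^{-c|\zeta|^2})$ for all $x$, for some $c>0$. When every $x_R\ge n\pi_R/2$, this follows from Stirling's formula and Pinsker's inequality. Otherwise $|\zeta|^2=\Omega(n)$, and it follows from Hoeffding's inequality.

As in the proof of Lemma 4, the differences among the values $v(a)-v(b)$ have greatest common divisor $1$. So the integer solutions of $\sum x_R=n$ and $\psi(x)=j$ form a translate of a fixed lattice of rank $d-2$. The first expression is thus a dominated Riemann sum over a hyperplane approaching $\{\psi=0\}$. Its constant is identified by taking $\varphi=1$ and using the one-dimensional local limit theorem.

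With the second constraint the lattice has rank $d-3$. Its Gaussian-weighted sum is $O(n^{(d-3)/2})$ for every translate, which gives the second estimate. ∎

By Hoeffding's inequality, for any fixed $\varepsilon>0$ we have $\|H/n-\pi\|_\infty<\varepsilon$ except with probability $e^{-\Omega(n)}$. The loss is always $O(n)$, so we discard this exceptional event below.

Let $\mathcal E$ be the event that the truthful depth is less than a large constant $C$. It requires three front-runners to have scores within $C$ of one another. By Lemma 6,
$$\mathbb E[1+|Z_n|;\mathcal E]=O(1/n).\tag{1}$$

### C.2 Proof of Theorem 3

If $|F|=1$, the lead is $\Omega(n)$ and the profile is not manipulable. Suppose $|F|\ge2$. Outside $\mathcal E$, the profile is manipulable exactly when its lead is below $L$. By Lemma 6, each ordered pair of front-runners occupies the top two places with such a lead with probability $\Theta(n^{-1/2})$.

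*Case 1: $|F|\ge3$.* The depth is $O(\varepsilon n)$, and each ranking occurs $\Omega(n)$ times. For small $\varepsilon$, Theorem 1 applies to every manipulable profile outside $\mathcal E$.

*Case 2: $F=\{a,b\}$ and $\lambda(\pi)<0$.* Until a third alternative wins, each mover increases the advantage that her ballot gives to her preferred member of $F$. This advantage starts at $\delta$ or more and is at most $D$. So all these moves are race moves, and there are at most $Dn$ of them.

Suppose a third alternative could become the winner in each of a sequence of profiles with $n\to\infty$ and $H/n\to\pi$. Count the race moves before it first wins, and divide by $n$. A subsequence of these vectors converges to a plan with nonnegative objective for some $c\notin F$. This contradicts $\lambda(\pi)<0$. So for small $\varepsilon$ and large $n$, no third alternative ever wins, which proves (a).

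*Case 3: $F=\{a,b\}$ and $\lambda(\pi)>0$.* Choose a plan $\omega$ and an alternative $c$ with positive objective. Scale $\omega$ down slightly, so that $X_\omega$ is positive on every truthful type and the objective stays positive. The remaining constraints define a rational cone, so we may also take $\omega$ rational. Choose $N$ with $N\omega$ integral. By condition 1, $N\omega$ decomposes into cycles of race moves on $\mathcal G$.

Consider a non-truthful type $(R,v)$ used by the plan. By condition 2, it has an incoming move of positive weight. Tracing such moves backwards strictly decreases the advantage of $R$'s preferred front-runner, so the trace ends at $(R,v_R)$. A truthful agent can therefore reach $(R,v)$ in one race move, once Lemma 4 has put her preferred front-runner less than $1$ behind.

Start from a manipulable profile, and put $k=\lfloor\sqrt n\rfloor$. A *block* runs each cycle $k$ times, using Lemma 4 to pass between cycles. First produce $O(k)$ agents of each non-truthful type in the plan, enough to supply one block. Then run $\lfloor n/(kN)\rfloor$ blocks.

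By condition 2, a block does not decrease the count of any non-truthful type. The auxiliary moves use $O(\sqrt n)$ truthful agents in total. For small $\varepsilon$, every truthful type therefore retains $\Omega(n)$ agents throughout.

If this schedule were completed, $c$ would finish $\Omega(n)$ above $a$ and $b$. So there is a first time at which the depth is at most $C+4DL+2D$. Until then every scheduled move is a BR. At that time the depth is at least $C$ and the lead is below $L$, so Theorem 1 gives $\mathrm{EW}(P)=\mathcal A$.

*Welfare.* In Cases 1 and 3, a manipulable profile outside $\mathcal E$ has loss $\mathrm{SW}(f(P))-\min_c\mathrm{SW}(c)$, which is nonnegative and $O(n)$. It is $\Omega(n)$ when the truthful winner does not minimize expected utility. If some front-runner has this property, that event has probability $\Theta(n^{-1/2})$. By (1), $\mathcal E$ contributes $O(1)$. This proves (b). ∎

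### C.3 Proof of Theorem 4

Under IC, the centered scores and welfares, divided by $\sqrt n$, converge jointly to $\sigma_s(G_c-\bar G)$ and $\sigma_u(Y_c-\bar Y)$, as one checks by comparing covariances. Every welfare difference is $O(\sqrt n\,|Z_n|)$. By (1), the event $\mathcal E$ contributes $O(n^{-1/2})$ to the expected loss.

**Part (a).** Outside $\mathcal E$, Theorem 1 shows that the loss is $\mathrm{SW}(f(P))-\min_c\mathrm{SW}(c)$ if the lead is below $L$. It is zero otherwise. For each of the $\binom m2$ possible top pairs, exactly $2L$ integer values of $\psi(H)$ give such a lead. Apply Lemma 6 to each value, with $f_\psi(0)=\phi_0/\sigma_s$. By symmetry, the limits sum to $\kappa(\mathcal A)$.

**Part (b).** An alternative $c$ is outside the proportional veto core exactly when, for some $1\le k\le m-1$, more than $kn/m$ agents prefer a common set of $m-k$ alternatives to $c$ [11].

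We follow [2, Proposition 7]. An agent prefers a given such set to $c$ with probability $1/(m-k+1)$, which is less than $k/m$ when $k\ge2$. So, except with exponentially small probability, the core consists of the alternatives ranked last by at most $n/m$ agents.

Enlarge $\mathcal E$ to include the event that the lead is below $1$ and some veto count is within $C$ of $n/m$. By Lemma 6, (1) still holds. On manipulable profiles outside $\mathcal E$, Theorem 2 identifies $\mathrm{EW}(P)$ with the core. The calculation in (a) now gives $\kappa(\{c:G_c>\bar G\})$.

In both parts, the integrand defining $\kappa$ is nonnegative, because $1\in W$ whenever the indicator is nonzero. With positive conditional probability, the indicator is nonzero and $3\in W$. In (b) this uses $m\ge4$. Since $s$ and $u$ are both nonincreasing, their correlation is nonnegative. Given such a vector $G$, we therefore have $Y_1>Y_3$ with probability at least $1/2$. Hence $\kappa>0$.

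**Part (c).** Consider a manipulable profile outside $\mathcal E$, with top two $a,b$ and third alternative $c$. We claim that three properties hold throughout: the winner is in $\{a,b\}$, we have $|S_a-S_b|<1$, and every non-truthful agent ranks $c$ last and vetoes her second choice.

Let $x$ be the winner and $y$ the other member of $\{a,b\}$. An agent vetoing $x$ cannot move. A non-truthful agent vetoing $y$ ranks $x$ first. A truthful agent vetoing $y$ would elect $y$, her last choice, by moving. So the only possible mover is a truthful agent with $y\succ x\succ c$, and she moves exactly when $S_y>S_c+1$. Her move preserves the claim.

For small $\varepsilon$, such agents never run out. The equilibrium winner is therefore a member of $\{a,b\}$ determined by the truthful scores. Given those scores, $\mathrm{SW}(a)-\mathrm{SW}(b)$ has expectation $O(1)$, since the two veto counts differ by at most one. Manipulability has probability $O(n^{-1/2})$, so the expected loss is $O(n^{-1/2})$ in absolute value. ∎
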